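\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ncl}{N_{\mathrm{cl}}}

\title{Transverse Quadratization: \\ Trading Coupler Precision for Qubits Down to the Cube Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bit capacity of an annealing machine limits the problems it can hold.
Since $N$ bits have about $N^2/2$ couplers, the square root of the number of terms is the natural limit for a quadratic formulation.
In this paper, we show that a transverse field removes this limit when the couplers are precise enough, and we determine the new one.
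The model is a fully coupled Ising Hamiltonian with individually chosen transverse fields.
It must reproduce every objective value within $1/3$, through a decoder that does not depend on the instance.
Consider polynomials of fixed degree in $I$ binary variables with $b$-bit integer coefficients, $b \leq I$, and description length $L$.
If the Hamiltonian has $B$-bit coefficients, where $B$ is at least a constant multiple of $b + \log I$, the worst-case number of qubits is $\Theta(I + \sqrt{L/B} + L^{1/3})$.
Without a transverse field, $\Omega(\sqrt{L/(b + \log I)})$ bits are necessary even with arbitrary real couplers.
For learning a Bayesian network with $n$ variables, bounded integer scores, and a fixed parent limit $m \geq 3$, the optimum is $\Theta(n^{(m+1)/3})$ qubits, whereas classical encodings need $\Omega(n^{(m+1)/2}/\sqrt{\log n})$ bits.
Reaching the cube root requires a number of digits per coupler proportional to the number of qubits.
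\end{abstract}

\section{Introduction}
Score-based learning of a Bayesian network asks for the directed acyclic graph (DAG) whose parent sets have the largest total score.
The problem is NP-hard \citep{Chickering}, and it was an early target for annealing machines.
\citet{OGorman} wrote it as a quadratic unconstrained binary optimization (QUBO) problem.
For $n$ variables, they use $O(n^2)$ bits with two parents per variable and $O(n^3)$ bits with three or four.
Such counts quickly exceed the capacity of the hardware.

Most of these bits are spent on quadratization, the removal of terms of degree above two.
A cubic polynomial in $I$ variables can be quadratized with about $I^2/4$ auxiliary bits \citep{Babbush}.
\citet{Anthony} proved that a general real function needs $\Theta(2^{I/2})$ auxiliary bits and that a general polynomial of degree $d$ needs $\Omega(I^{d/2})$.
\citet{Shikuri} introduced decomposed quadratization, in which a decoder recovers the solution from the bits.
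In that formulation a candidate parent set is selected by a pair of bits, and its score is held by the coupler between them.
The same paper observes that $M$ terms then require about $\sqrt{2M}$ bits, because each term occupies a bias or a coupler.
All of these lower bounds are square roots, and all come from counting couplers.

A quantum annealer has the same couplers, together with a transverse field on each qubit \citep{Kadowaki}.
It is known that the field can generate higher-degree terms.
The standard perturbative gadgets spend at least one new qubit on each term \citep{Kempe,Oliveira}, and the simulation by transverse-field Ising models of \citet{Bravyi} uses polynomially many.
\citet{Chia} encode a circuit of $T$ gates with $O(T^{1/k})$ additional qubits using $(k+1)$-body interactions, which is again linear for two-body interactions.
The fields add only one parameter per qubit, so parameter counting suggests that they cannot improve on the square root.

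In this study, we show that they can.
A transverse field allows an annealer to read the individual digits of its own couplers, so that one coupler holds many terms.
Our results concern integer objectives reproduced within $1/3$, full connectivity, and individually chosen fields.
The lower bounds assume one decoder for a whole class of instances.
\begin{itemize}
  \item We determine, up to constant factors, the trade-off between qubits and coupler precision for polynomials of fixed degree and for structure learning with a fixed parent limit (Theorem~\ref{main}).
  Beyond the bits that name a solution, an objective of description length $L$ costs $\sqrt{L/B} + L^{1/3}$ qubits at precision $B$.
  This holds when the bit length of the scores is at most the number of variables, and $B$ is at least a constant multiple of that bit length plus the logarithm of the number of variables.
  \item Classical formulations cannot use precision in this way.
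  For objectives with values polynomially bounded in $N$, arbitrary real couplers on $N$ bits hold only $O(N^2 \log N)$ bits of information (Theorem~\ref{capacity}).
  With transverse fields the capacity is $\Theta(N^3)$.
  This separation needs no complexity assumption.
  \item The construction preserves the low spectrum when a bounded driver acts on the original variables (Theorem~\ref{counting}).
  At logarithmic precision, it also shows that two-body ground energies are hard under the strong exponential time hypothesis (Corollary~\ref{seth}), as asked by \citet{Chia}.
\end{itemize}
Table~\ref{summary} lists the main special cases.

Several ingredients are borrowed.
Addressing a coupler by a row and a column follows the pairwise constructions of \citet{Anthony} and \citet{Shikuri}.
Our auxiliary qubits are mediators in the sense of \citet{Kempe} and \citet{Oliveira}, analyzed by a Born--Oppenheimer argument.
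Packing many data items into one weight is familiar from neural networks \citep{Bartlett,Vardi}.
The lower bounds use the theorem of \citet{Warren} and B\'ar\'any's volume argument for $0/1$-polytopes \citep[see][]{Ziegler}.
The new step is to impose a whole conditional linear equation, with arbitrarily long coefficients, using four qubits, and to make the ground energy count the solutions of a system of such equations.

\section{Preliminary}
Logarithms have base two.
Implicit constants depend only on the degree $d$ or the parent limit $m$.
Appendix~\ref{notations} collects the symbols.

\subsection{Bayesian Network Structure Learning}
Let $\mathcal{D}_n$ be the set of DAGs on the vertices $0, \dots, n-1$ in which every parent set $\Pi_i$ has at most $m$ elements.
The \emph{gain} $c_i(W)$ of a candidate parent set $W$ is its local log-score minus that of the empty set.
All other sets, including the empty set, are given gain zero.
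The task is to minimize
\begin{align}
  \label{bnsl}
  f(\mathcal{G}) \equiv - \sum_{0 \leq i < n} c_i(\Pi_i) \quad \text{over } \mathcal{G} \in \mathcal{D}_n.
\end{align}
Emptying the parent sets of gain zero in a minimizer gives an optimal network.

We assume that the gains are integers in $[0, 2^b)$.
Real gains can be scaled and rounded to this form, at a loss in the optimum of at most $n/(2^b - 1)$ times the largest gain.
Let $\mathrm{BN}(n, M, b)$ be the class of functions \eqref{bnsl} with at most $M$ nonzero gains in total, where $n > m \geq 1$ and $1 \leq M \leq n\binom{n-1}{m}$.
Its \emph{description length} is
\begin{align}
  \label{Lbn}
  L \equiv M \bigl(b + \log (n^{m+1}/M)\bigr).
\end{align}

\subsection{Pseudo-Boolean Polynomials}
Let $\mathrm{Poly}(I, M, b)$ be the class of multilinear polynomials in $\bm{p} \in \{0,1\}^I$ with degree at most $d$, no constant term, at most $M$ terms, and integer coefficients of absolute value below $2^b$.
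Here $I \geq \max\{2, d\}$ and $1 \leq M \leq \binom{I}{d}$.
Its description length is
\begin{align}
  \label{Lpoly}
  L \equiv M \bigl(b + \log (I^d/M)\bigr).
\end{align}
In both classes $b \geq 1$, and $L$ accounts for the values of the terms and for their positions.

\subsection{Ising Formulation}
The state space of $N$ qubits has a basis $|\bm{q}\rangle$ indexed by $\bm{q} \in \{0,1\}^N$.
For a real function $g$ of $\bm{q}$, let $\hat{g}$ be the diagonal matrix with entries $g(\bm{q})$.
Let $\sigma_j$ be the matrix that flips bit $j$.
An \emph{Ising Hamiltonian} is a matrix
\begin{align}
  H = \hat{g}_2 - \sum_{1 \leq j \leq N} \Gamma_j \sigma_j,
\end{align}
where $g_2$ is a quadratic polynomial and the transverse fields $\Gamma_j$ are nonnegative.
It has \emph{precision} $B$ if every coefficient of $g_2$ and every field is a multiple of $2^{-B}$ of absolute value at most $2^B$.
A \emph{ground vector} is a unit eigenvector for the least eigenvalue.
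The \emph{gap} is the difference between the two least eigenvalues.

\begin{definition}
  \label{encoding}
  Let $\mathcal{P}$ be a finite set.
  An \emph{$\eps$-encoding} of $f : \mathcal{P} \to \mathbb{R}$ consists of an Ising Hamiltonian $H$ and a surjective decoder $g_1 : \{0,1\}^N \to \mathcal{P}$ with two properties.
  \begin{itemize}
    \item The decoder does not depend on any bit $j$ with $\Gamma_j > 0$.
    \item For every $p \in \mathcal{P}$, the least eigenvalue of $H$ on the span of $\{|\bm{q}\rangle : g_1(\bm{q}) = p\}$ is within $\eps$ of $f(p)$.
  \end{itemize}
  The encoding is \emph{classical} if all fields vanish.
  It is a \emph{transverse quadratization} with error $\eps$ if $\mathcal{P} = \{0,1\}^I$ and $g_1$ returns the first $I$ bits.
  These bits are then called primary, and the others auxiliary.
\end{definition}

A classical $0$-encoding on $\mathcal{P} = \{0,1\}^I$ is exactly a decomposed quadratization \citep{Shikuri}.
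By the first property, $H$ is block diagonal with one block for each $p$.
If $f$ is integer valued and $\eps < 1/2$, measuring any ground vector and decoding the outcome therefore gives a minimizer of $f$ with certainty.

For a class $\mathcal{C}$ of integer-valued functions on $\mathcal{P}$, let $N_B(\mathcal{C})$ be the least $N$ such that all members of $\mathcal{C}$ have $\frac13$-encodings of precision $B$ on $N$ qubits with a common decoder.
We write $N_\infty(\mathcal{C})$ when the coefficients are arbitrary real numbers, and $\Ncl(\mathcal{C})$ for classical encodings with arbitrary real coefficients.
The Hamiltonian may depend on $f$ in any way.
Some restriction on the decoder is unavoidable, since a decoder tailored to $f$ could hold all the information itself.

\section{Transverse Quadratization}
\label{TQ}
We first express an objective as the number of solutions of a small system of conditional equations.
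We then turn that system into a Hamiltonian.

\begin{definition}
  A \emph{gated system} over $\bm{p} \in \{0,1\}^I$ has a nonempty list $\bm{w}$ of witness bits and $\rho \geq 1$ conditions
  \begin{align}
    a_j = 1 \ \Rightarrow \ \ell_j(\bm{p}, \bm{w}) = 0 \qquad (1 \leq j \leq \rho).
  \end{align}
  Each $a_j$ is a witness bit or the constant $1$, and each $\ell_j$ is affine with integer coefficients.
  The witness bits are divided into $n_0$ \emph{plain} bits and disjoint blocks called \emph{selectors}.
  For each selector, one of the conditions states that its bits sum to $1$.
  We write $\#(\bm{p})$ for the number of $\bm{w}$ that satisfy all conditions.

  The \emph{size} $S$ is the number of witness bits plus $\rho$.
  The \emph{width} is
  \begin{align}
    \beta \equiv n_0 + \log U + \sum_{\text{selectors}} \log (2s),
  \end{align}
  where $s$ is the number of bits in the selector, and $U$ is the largest of $S$ and the sums of the absolute coefficients of the $\ell_j$.
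\end{definition}

We identify a block of plain bits with the integer it represents in binary.
This integer is an affine function of the bits.

\begin{example}
  Let $e$ and $e'$ be plain two-bit integers, and impose $p_1 + p_2 + p_3 = 3$ and $e + e' = 2$.
  Then $\#(\bm{p}) = 3 p_1 p_2 p_3$.
\end{example}

The size will determine the number of qubits, and the width will determine the precision.
The natural penalty $a_j \ell_j^2$ for a condition is not quadratic.
To produce it, we use qubits governed by the matrix
\begin{align}
  Y(u) \equiv \begin{pmatrix} 0 & -1 \\ -1 & u \end{pmatrix} = u \hat{y} - \sigma,
\end{align}
where $y$ is the new bit.
If $u$ is affine in the other bits, this is a valid part of an Ising Hamiltonian.

\begin{lemma}
  \label{gadget}
  Let $a, a' \in \{0,1\}$, $|\ell| \leq V$, $V \geq 1$, and $\kappa \geq 2V$.
  Put $u_\pm \equiv \kappa^2 \pm \kappa \ell + \kappa^6 (2 - a - a')$.
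  Then the two-qubit matrix
  \begin{align}
    \label{twoqubit}
    \kappa^2 a a' + \tfrac12 \kappa^4 \bigl( Y(u_+) \otimes 1 + 1 \otimes Y(u_-) \bigr)
  \end{align}
  has least eigenvalue within $10 V^4/\kappa^2$ of $-aa'\ell^2$, gap at least $\kappa$, and a real ground vector within $4/\kappa^2$ of $|00\rangle$.
\end{lemma}
\begin{proof}
  See Appendix~\ref{proof_gadget}.
\end{proof}

When $\ell$ is an affine function, the cost is two qubits, however many variables $\ell$ involves and however long its coefficients are.
Next we keep the witness bits in superposition and add one qubit that lowers the energy appreciably only when every condition holds.
The energy then measures the probability that a random witness is a solution.

\begin{theorem}
  \label{counting}
  Consider a gated system of size $S$ and width $\beta$ over $I \geq 1$ bits, and let $0 < \eps \leq 1/3$ and $\tau \geq 1$.
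  Then $-\#$ has a transverse quadratization $H$ with error $\eps$, at most $4S + 1$ auxiliary qubits, and precision $O(\beta + \log (I\tau/\eps))$.

  Moreover, let $T$ be any Hermitian matrix on the primary qubits with $\|T\| \leq \tau$.
  The $2^I$ least eigenvalues of $T + H$ agree, in order and within $\eps$, with the eigenvalues of $T - \hat{\#}$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_counting}.
\end{proof}

The second statement applies to the usual driver $T = -\Gamma \sum_{i \leq I} \sigma_i$ for all $0 \leq \Gamma \leq \tau/I$.
Thus one fixed $H$ reproduces the gap along this annealing path within $2\eps$.

It remains to store a long list of terms in a small gated system.
Cut the list into words of $O(B)$ bits, and arrange them as an $s \times s$ array of integers $\theta_{jk}$.
With a row selector $\bm{u}$, a column selector $\bm{v}$, and a plain word $z$, impose
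\begin{align}
  \label{lookup}
  v_k = 1 \ \Rightarrow \ z = \sum_{1 \leq j \leq s} \theta_{jk} u_j \qquad (1 \leq k \leq s).
\end{align}
These conditions copy the selected word into $z$, where each digit is a separate bit.
A system of size $O(s + B)$ therefore stores about $s^2 B$ bits.
The choice $s = B$ is the origin of the cube root.

\begin{lemma}
  \label{retrieval}
  Let $c : \{0, \dots, R-1\} \to \{0, \dots, 2^b - 1\}$ have at most $M$ nonzero values, where $R \geq 2$ and $1 \leq M \leq R$.
  Put $L \equiv M(b + \log (R/M))$, and let $B \geq b + \log R$.
  There is a gated system without primary bits, of size $O(\sqrt{L/B} + B)$ and width $O(B)$, that contains a plain integer $\iota$ with the following property.
  Every solution has $\iota < R$, and exactly $c(i)$ solutions have $\iota = i$.
\end{lemma}
\begin{proof}
  See Appendix~\ref{proof_retrieval}.
\end{proof}

For a polynomial, $\iota$ names a product of literals, and further conditions test that product.

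\begin{theorem}
  \label{polynomial}
  Fix $d$, and let $B \geq b + \log I$ and $0 < \eps \leq 1/3$.
  With $L$ as in \eqref{Lpoly}, every $f \in \mathrm{Poly}(I, M, b)$ has a transverse quadratization with error $\eps$, precision $O(B + \log (1/\eps))$, and
  \begin{align}
    O\bigl(\sqrt{L/B} + I/B + B\bigr)
  \end{align}
  auxiliary qubits.
  It can be computed in time polynomial in $I$, $B$, and $\log (1/\eps)$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_polynomial}.
\end{proof}

For example, every cubic polynomial with bounded integer coefficients needs only $O(I)$ auxiliary qubits at precision $O(I)$.
The Hamiltonian has $O(I^2)$ couplers, although the polynomial may have $\binom{I}{3}$ terms.

The theorem is also informative at logarithmic precision.
Without fields, the least eigenvalue can be found in time $2^{0.8N + O(B)}$ by the algorithm of \citet{Williams}.
The strong exponential time hypothesis (SETH) states that no $\delta > 0$ allows $k$-SAT on $I$ variables to be solved in time $O(2^{(1-\delta)I})$ for every $k$.
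\citet{Chia} proved hardness under SETH for three-body Hamiltonians and asked about the two-body case.

\begin{corollary}
  \label{seth}
  Assume SETH, and let $\delta > 0$.
  No algorithm approximates within $1/4$ the least eigenvalue of every $N$-qubit Ising Hamiltonian of precision $B$ in time $2^{(1-\delta)N + O(B)}$.
\end{corollary}
\begin{proof}
  See Appendix~\ref{proof_seth}.
\end{proof}

\section{Efficient Encoding for Structure Learning}
\label{learning}
In this section, all vertices share one array of gains, and acyclicity is left to the decoder.
Let $\mu \equiv \lceil \log n \rceil$.
The \emph{code} of a nonempty parent set is the increasing list of its elements, extended to length $m$ by repeating the last one.

\begin{definition}
  \label{decoder}
  The primary bits of vertex $i$ form a rank $r_i$ and slots $x_{i1}, \dots, x_{im}$, each an integer of $\mu$ bits.
  The \emph{rank decoder} sets $\Pi_i = W$ if the slots of $i$ hold the code of a nonempty set $W$ of vertices and $r_j < r_i$ for all $j \in W$.
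  Otherwise it sets $\Pi_i = \emptyset$.
\end{definition}

Ranks increase along edges, so the output lies in $\mathcal{D}_n$.
Every member of $\mathcal{D}_n$ occurs: take the ranks from a topological ordering, and fill the slots of a parentless vertex with its own name.
The decoder depends only on $n$ and $m$.

\begin{theorem}
  \label{network}
  Fix $m$, and let $B \geq b + \log n$ and $0 < \eps \leq 1/3$.
  With $L$ as in \eqref{Lbn}, every $f \in \mathrm{BN}(n, M, b)$ has an $\eps$-encoding with the rank decoder, precision $O(B + \log (1/\eps))$, and
  \begin{align}
    (m+1)\, n \lceil \log n \rceil + O\bigl(n + \sqrt{L/B} + B\bigr)
  \end{align}
  qubits.
  It can be computed from the gains in time polynomial in $n$, $B$, and $\log (1/\eps)$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_network}.
\end{proof}

\section{Optimality}
\label{optimality}
In this section, we bound the number of different objectives that $N$ qubits can express.

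\begin{theorem}
  \label{capacity}
  Let $\mathcal{C}$ be a class of functions with integer values in $[-F, F]$, where $F \geq 1$ is an integer.
  Suppose that they have $\frac13$-encodings on $N \geq 1$ qubits with a common decoder.
  \begin{enumerate}
    \item[(i)] If the precision is $B \geq 1$, then $\log |\mathcal{C}| = O(N^2 B)$.
    \item[(ii)] With arbitrary real coefficients, $\log |\mathcal{C}| = O(N^2 (N + \log F))$.
    \item[(iii)] For classical encodings with arbitrary real coefficients, $\log |\mathcal{C}| = O(N^2 \log (2NF))$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_capacity}.
\end{proof}

Parts (i) and (ii) match our constructions.
Part (iii) shows that the saving is due to the transverse field, and cannot be obtained merely from precise couplers or from the permitted error.
Together they give our main result.

\begin{theorem}
  \label{main}
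  Fix $d, m \geq 1$.
  There is a constant $C$ for which the following hold.
  \begin{enumerate}
    \item[(a)] Let $\mathcal{C} = \mathrm{Poly}(I, M, b)$ with $b \leq I$, and let $C(b + \log I) \leq B \leq \infty$.
    With $L$ as in \eqref{Lpoly},
    \begin{align*}
      N_B(\mathcal{C}) = \Theta\bigl(I + \sqrt{L/B} + L^{1/3}\bigr), \qquad \Ncl(\mathcal{C}) = \Omega\bigl(\sqrt{L/(b + \log I)}\bigr).
    \end{align*}
    \item[(b)] Let $\mathcal{C} = \mathrm{BN}(n, M, b)$ with $b \leq n$, and let $C(b + \log n) \leq B \leq \infty$.
    With $L$ as in \eqref{Lbn},
    \begin{align*}
      N_B(\mathcal{C}) = \Theta\bigl(n \log n + \sqrt{L/B} + L^{1/3}\bigr), \qquad \Ncl(\mathcal{C}) = \Omega\bigl(\sqrt{L/(b + \log n)}\bigr).
    \end{align*}
    \item[(c)] For the class $\mathcal{C}$ of all functions $\{0,1\}^I \to \{0,1\}$, we have $N_\infty(\mathcal{C}) = \Theta(2^{I/3})$ and $\Ncl(\mathcal{C}) = \Omega(2^{I/2}/\sqrt{I})$.
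  \end{enumerate}
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_main}.
\end{proof}

The decoder of \citet{Shikuri} depends on which terms are present, though not on their values.
Theorem~\ref{capacity} covers such decoders too.
Fixing the $M$ terms and varying their positive values gives $(2^b - 1)^M$ functions with a common decoder.
For $b \geq 2$, the lower bounds in (a) and (b) thus remain valid with $Mb$ in place of $L$.

\begin{table}[t]
  \centering
  \begin{tabular}{lccc}
    \toprule
    Class & Cited QUBO & Any classical encoding & Transverse field \\
    \midrule
    Boolean functions & $O(2^{I/2})$ & $\Omega(2^{I/2}/\sqrt{I})$ & $\Theta(2^{I/3})$ \\
    Cubic polynomials & $O(I^2)$ & $\Omega(I^{3/2}/\sqrt{\log I})$ & $\Theta(I)$ \\
    Networks, $m = 2$ & $O(n^2)$ & $\Omega(n^{3/2}/\sqrt{\log n})$ & $\Theta(n \log n)$ \\
    Networks, $m = 3$ & $O(n^3)$ & $\Omega(n^{2}/\sqrt{\log n})$ & $\Theta(n^{4/3})$ \\
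    Networks, $m = 4$ & $O(n^3)$ & $\Omega(n^{5/2}/\sqrt{\log n})$ & $\Theta(n^{5/3})$ \\
    \bottomrule
  \end{tabular}
  \caption{
  Worst-case numbers of bits for constant $b$ and unrestricted coupler precision.
  The cited formulations are those of \citet{Anthony}, \citet{Babbush}, and \citet{OGorman}.
  The last two columns give $\Ncl$ and $N_\infty$ from Theorem~\ref{main}.
  }
  \label{summary}
\end{table}

\section{Conclusion}
We determined how many qubits a fully coupled transverse-field annealer needs to hold an integer polynomial of fixed degree, or a structure learning instance with integer gains and a fixed parent limit.
Up to a constant factor, every digit of every coupler can carry information, until the number of digits reaches the number of qubits.
For objectives of polynomial range, a classical annealer obtains at most logarithmically many bits from each coupler.

\textbf{Limitations.}
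First, precision $B$ means a dynamic range exponential in $B$.
The cube-root regime is far beyond existing hardware, and Theorem~\ref{capacity}(i) shows that this cost is unavoidable.
Second, we assume full connectivity and separately chosen fields, and the fields on the auxiliary qubits stay on.
Third, the results concern the size of an encoding.
We make no claim of faster optimization, and we report no experiments.
Finally, the lower bounds for networks range over arbitrary tables of gains, which need not arise from a dataset.

\textbf{Future Works.}
It would be useful to obtain the same trade-off with one global field, or with a sparse coupling graph in which the number of edges replaces $N^2$.
The constants in the precision also deserve attention, since they decide whether packing even a few scores into one coupler can help in practice.

\appendix

\section{Notations}
\label{notations}
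\begin{center}
\begin{tabular}{c|l}
  \toprule
  Notation & Description \\
  \midrule
  $I, d$ & the number of primary bits and the degree \\
  $n, m$ & the number of vertices and the parent limit \\
  $M, b, L$ & the number of terms, their bit length, and the description length \\
  $N, B$ & the number of qubits and the precision or word length \\
  $g_1, g_2, \Gamma_j$ & the decoder, the quadratic polynomial, and the transverse fields \\
  $N_B, N_\infty, \Ncl$ & least qubit counts at precision $B$, at any precision, and without fields \\
  $S, \beta, \rho$ & the size, width, and number of conditions of a gated system \\
  $\#(\bm{p})$ & the number of solutions of a gated system \\
  $Y(u), \varphi(u)$ & the matrix $u\hat{y} - \sigma$ and its least eigenvalue \\
  \bottomrule
\end{tabular}
\end{center}

\section{Proof}

\subsection{Proof of Lemma~\ref{gadget}}
\label{proof_gadget}
Let $u \geq 1$.
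The least eigenvalue $\varphi = \varphi(u)$ of $Y(u)$ is negative and satisfies $\varphi(\varphi - u) = 1$.
Hence $\varphi = -1/(u + |\varphi|)$, which gives
\begin{align}
  \label{phi}
  -1/u \leq \varphi(u) \leq -1/u + 1/u^3.
\end{align}
The gap of $Y(u)$ is $\sqrt{u^2 + 4} \geq u$.
Its positive ground vector is proportional to $(1, |\varphi|)$, so it is within $1/u$ of $|0\rangle$.

Since $\kappa \geq 2V \geq 2$, we have $u_\pm \geq \kappa^2/2$.
The gap of \eqref{twoqubit} is therefore at least $\kappa^6/4 \geq \kappa$.
The product of the two ground vectors is within $4/\kappa^2$ of $|00\rangle$.

If $aa' = 0$, then $u_\pm \geq \kappa^6$, and the least eigenvalue has absolute value at most $\kappa^{-2}$.
If $aa' = 1$, then
\begin{align*}
  \kappa^2 - \frac{\kappa^4}{2} \Bigl( \frac{1}{u_+} + \frac{1}{u_-} \Bigr)
  = \kappa^2 - \frac{\kappa^4}{\kappa^2 - \ell^2}
  = -\ell^2 - \frac{\ell^4}{\kappa^2 - \ell^2}.
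\end{align*}
The last fraction is at most $\frac43 V^4/\kappa^2$.
By \eqref{phi}, the least eigenvalue differs from the left side by at most $\kappa^4 (2/\kappa^2)^3 = 8/\kappa^2$.
The total error is at most $10V^4/\kappa^2$. \qed

\subsection{Proof of Theorem~\ref{counting}}
\label{proof_counting}
We begin with a lemma that removes qubits whose ground vector barely moves.
We use Weyl's inequality: a Hermitian perturbation changes each ordered eigenvalue by at most its operator norm.

\begin{lemma}
  \label{eliminate}
  Let $G$ be Hermitian on a space with basis $|\bm{q}\rangle$, and let $t$ be a real function of $\bm{q}$.
  Let $h(\bm{q})$ be real symmetric matrices on one or more further qubits, and let $\chi_0$ be a real unit vector.
  Suppose that every $h(\bm{q})$ has least eigenvalue within $\eta$ of $t(\bm{q})$, gap at least $2(\|G + \hat{t}\| + \eta)$, and a real ground vector within $\delta$ of $\chi_0$.
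  Then the eigenvalues of $G + \hat{t}$ agree, in order and within $\eta + 2\delta\|G\|$, with the same number of least eigenvalues of
  \begin{align*}
    G \otimes 1 + \sum_{\bm{q}} |\bm{q}\rangle\langle\bm{q}| \otimes h(\bm{q}).
  \end{align*}
\end{lemma}
\begin{proof}
  Let $e(\bm{q})$ be the least eigenvalue of $h(\bm{q})$.
  Let $O_{\bm{q}}$ be a plane rotation that takes $\chi_0$ to the given ground vector.
  The orthogonal matrix $O \equiv \sum_{\bm{q}} |\bm{q}\rangle\langle\bm{q}| \otimes O_{\bm{q}}$ satisfies $\|O - 1\| \leq \delta$.
  After conjugation by $O$, the matrix in the statement is within $2\delta\|G\|$ of
  \begin{align*}
    H' \equiv G \otimes 1 + \sum_{\bm{q}} |\bm{q}\rangle\langle\bm{q}| \otimes O_{\bm{q}}^{\top} h(\bm{q}) O_{\bm{q}}.
  \end{align*}
  The vectors $\psi \otimes \chi_0$ form an invariant subspace of $H'$, on which it acts as $G + \hat{e}$.
  This restriction has norm at most $\zeta \equiv \|G + \hat{t}\| + \eta$.
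  On the orthogonal complement, the gap assumption gives $H' \succeq (G + \hat{e}) \otimes 1 + 2\zeta \succeq \zeta$.
  So the least eigenvalues of $H'$ are those of $G + \hat{e}$.
  Weyl's inequality and $\|\hat{e} - \hat{t}\| \leq \eta$ finish the proof.
\end{proof}

Put $P \equiv \sum_j a_j \ell_j^2$.
This is a nonnegative integer, and it vanishes exactly on the solutions.
For a witness bit $w_i$, let $s_i = 1$ if it is plain, and otherwise let $s_i$ be the number of bits in its selector.
Define
\begin{align*}
  H_0 \equiv \sum_i \bigl( 1 + (s_i^2 - 1)\hat{w}_i - s_i \sigma_i \bigr).
\end{align*}
The $i$-th summand has eigenvalues $0$ and $1 + s_i^2$, and its kernel is spanned by $(s_i, 1)$.
Thus $H_0 \succeq 0$ has gap at least $2$.
Its positive ground vector $\chi_0$ gives independent bits with $\Pr[w_i = 1] = 1/(1 + s_i^2)$.

A solution has exactly one $1$ in each selector.
All solutions therefore have the same probability $1/A$, where
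\begin{align*}
  1 \leq A \equiv 2^{n_0} \prod_{\text{selectors}} s^2 (1 + s^{-2})^s \leq 4^\beta.
\end{align*}
Let $\phi(\bm{p}, \bm{w})$ be $-A$ if $P = 0$, and $0$ otherwise.
For fixed $\bm{p}$, we obtain $\langle \chi_0, \hat{\phi} \chi_0 \rangle = -\#(\bm{p})$.
We construct $H$ in three steps, with parameters $\kappa_1, \kappa_2, \kappa_3 \geq 1$ chosen afterwards.

\textbf{Step 1: the witness bits.}
Let $H_1 \equiv \kappa_1 H_0 + \hat{\phi}$ with $\kappa_1 \geq A$, and fix $\bm{p}$.
Since $-A \preceq \hat{\phi} \preceq 0$, the least eigenvalue $e$ lies in $[-A, 0]$, and the next is at least $2\kappa_1 - A \geq \kappa_1$.
Let $\chi$ be the real ground vector with $\langle \chi, \chi_0 \rangle \geq 0$.
The vector $\kappa_1 H_0 \chi = (e - \hat{\phi})\chi$ has norm at most $A$.
The component of $\chi$ orthogonal to $\chi_0$ thus has norm at most $A/(2\kappa_1)$, and so $\|\chi - \chi_0\| \leq A/\kappa_1$.
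It follows that
\begin{align*}
  -\#(\bm{p}) \geq e \geq \langle \chi, \hat{\phi} \chi \rangle \geq -\#(\bm{p}) - 2A^2/\kappa_1.
\end{align*}
We compare $T - \hat{\#}$ with $T + H_1$ by Lemma~\ref{eliminate}, with
\begin{align*}
  G = T, \quad t = -\#, \quad \eta = 2A^2/\kappa_1, \quad \delta = A/\kappa_1, \quad \text{gap} \geq \kappa_1.
\end{align*}

\textbf{Step 2: the test qubit.}
Add one qubit with bit $y$, and let
\begin{align*}
  H_2 \equiv \kappa_1 H_0 + A\kappa_2\, Y(\kappa_2 + \kappa_2^2 P).
\end{align*}
By \eqref{phi}, the number $A\kappa_2\, \varphi(\kappa_2 + \kappa_2^2 P)$ is within $A/\kappa_2$ of $\phi$, both when $P = 0$ and when $P \geq 1$.
We compare $T + H_1$ with $T + H_2$ by Lemma~\ref{eliminate}, with reference vector $|0\rangle$ and
\begin{align*}
  G = T + \kappa_1 H_0, \quad t = \phi, \quad \eta = A/\kappa_2, \quad \delta = 1/\kappa_2, \quad \text{gap} \geq \kappa_2.
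\end{align*}

\textbf{Step 3: the conditions.}
The only part of $H_2$ that is not of Ising form is $\sum_j y a_j \tilde{\ell}_j^2$, where $\tilde{\ell}_j \equiv (A\kappa_2^3)^{1/2} \ell_j$.
We have $|\tilde{\ell}_j| \leq V \equiv (A\kappa_2^3)^{1/2} U$ and
\begin{align*}
  y a_j \tilde{\ell}_j^2 = \tilde{\ell}_j^2 - (1 - y)\tilde{\ell}_j^2 - y(1 - a_j)\tilde{\ell}_j^2.
\end{align*}
The first term on the right is quadratic.
The other two have the form $-aa'\tilde{\ell}_j^2$, with $(a, a') = (1 - y, 1)$ and $(a, a') = (y, 1 - a_j)$.
Let $t$ be the sum of these $2\rho$ terms.

Replace each of them by \eqref{twoqubit} on two new qubits, with $\kappa = \kappa_3 \geq 2V$, and call the result $H_3$.
Since $a$, $a'$, and $\tilde{\ell}_j$ are affine, $H_3$ is an Ising Hamiltonian.
It has no field on the primary qubits, and it has at most $4S + 1$ auxiliary qubits.
Using Lemma~\ref{gadget}, we compare $T + H_2$ with $T + H_3$ by Lemma~\ref{eliminate}, with reference vector $|0 \cdots 0\rangle$ and
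\begin{align*}
  G = T + H_2 - \hat{t}, \quad \eta = 20\rho V^4/\kappa_3^2, \quad \delta = 8\rho/\kappa_3^2, \quad \text{gap} \geq \kappa_3.
\end{align*}

\textbf{Choice of parameters.}
Let $Z \equiv \lceil 2^\beta I\tau/\eps \rceil$.
The numbers $A$, $U$, $S$, and $\|H_0\|$ are bounded by fixed powers of $Z$.
In step $i$, the quantities $\|G\|$, $\|\hat{t}\|$, $\kappa_i \eta$, and $\kappa_i \delta$ are bounded by a fixed polynomial in $Z$ and the earlier parameters.
So are the lower bounds imposed on $\kappa_i$.
We can therefore choose successively $\kappa_i = Z^{c_i}$, with absolute constants $c_i$, so that the gap hypothesis of Lemma~\ref{eliminate} holds and $\eta + 2\delta\|G\| \leq \eps/4$ in each step.
This choice depends on $T$ only through $\tau$.

The matrix $H_3$ has $Z^{O(1)}$ coefficients of magnitude $Z^{O(1)}$, each multiplying a matrix of norm one.
Rounding them to precision $O(\log Z)$ changes $H_3$ by at most $\eps/4$ in norm and keeps zero fields zero.
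The rounded Hamiltonian $H$ satisfies the statement about eigenvalues.
Applying the same three comparisons with $T = 0$ inside the block of a fixed $\bm{p}$ shows that the least eigenvalue of that block is within $\eps$ of $-\#(\bm{p})$.
All coefficients are explicit and can be computed in time polynomial in $I$, $S$, and $\log Z$. \qed

\subsection{Proof of Lemma~\ref{retrieval}}
\label{proof_retrieval}
Put $\Delta \equiv \lceil R/M \rceil$.
List in increasing order all $i < R$ such that $c(i) \neq 0$ or $\Delta$ divides $i$.
The list has at most $2M$ entries, and consecutive entries differ by at most $\Delta$.
Such an increment and a value of $c$ together occupy
\begin{align*}
  \omega \equiv b + \lceil \log (\Delta + 1) \rceil
\end{align*}
bits.
We have $\omega = O(L/M)$ and $\omega = O(B)$.

Let $\gamma \equiv \lceil B/\omega \rceil$ and $s \equiv \lceil \sqrt{2M/\gamma} \rceil = O(\sqrt{L/B} + 1)$.
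Extend the list to $s^2 \gamma$ entries by repeating its last index with value zero, and cut it into $s^2$ blocks of $\gamma$ entries.
Describe a block by its first index, followed by the increment and the value of each entry.
The first increment in a block is zero.
This description is a word of $\lceil \log R \rceil + \gamma\omega = O(B)$ bits.
Read the words as integers $\theta_{jk}$ with $1 \leq j, k \leq s$.

The system has selectors $\bm{u}$, $\bm{v}$, and $\bm{o}$ with $s$, $s$, and $\gamma$ bits.
Its plain bits form a word $z$ of the above format, an integer $\iota$ of $\lceil \log R \rceil$ bits, and two $b$-bit integers $e$ and $e'$.
Denote the fields of $z$ by $z^{\mathrm{first}}$, $z^{\mathrm{inc}}_l$, and $z^{\mathrm{val}}_l$.
Besides the selector conditions and \eqref{lookup}, impose for $1 \leq l \leq \gamma$
\begin{align*}
  o_l = 1 \ \Rightarrow \ \iota = z^{\mathrm{first}} + \sum_{l' \leq l} z^{\mathrm{inc}}_{l'},
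  \qquad
  o_l = 1 \ \Rightarrow \ e + e' + 1 = z^{\mathrm{val}}_l.
\end{align*}
A setting of the three selectors chooses one entry of the list.
It determines $z$ and forces $\iota$ to be the index of that entry.
The number of admissible pairs $(e, e')$ equals the value of the entry.
Hence exactly $c(i)$ solutions have $\iota = i$.

The size is $O(s + B)$, and there are $O(B)$ plain bits.
Since $\log s = O(\log R) = O(B)$ and $\theta_{jk} \leq 2^{O(B)}$, the width is $O(B)$. \qed

\subsection{Proof of Theorem~\ref{polynomial}}
\label{proof_polynomial}
Let $B' \equiv \min\{I, \lceil B \rceil\}$ and $I' \equiv B' \lceil I/B' \rceil < 2I$.
Number the primary bits from $0$, and let $p_i$ be the constant $0$ for $I \leq i < I'$.
Give the literal ``$p_i = x$'' the number $2i + x$.
An integer below $R \equiv (2I')^d$ then names, by its $d$ digits in base $2I'$, a product of $d$ literals.
Shorter products are obtained by repeating a literal.

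A monomial on $k$ variables equals one minus the sum of the other $2^k - 1$ products of literals on exactly those variables.
Apply this identity to every term of $f$ with a positive coefficient.
Different terms have different variable sets, so no two of the resulting products coincide.
We obtain
\begin{align*}
  f(\bm{p}) = c_* - \sum_{0 \leq i < R} c(i)\, [\text{product $i$ is true at } \bm{p}],
\end{align*}
where $c_*$ is an integer in $[0, M2^b]$ and $0 \leq c(i) < 2^b$.
At most $2^d M \leq R$ values of $c$ are nonzero.
Apply Lemma~\ref{retrieval} with $2^d M$ in place of $M$, and with a constant multiple of $B$ that is at least $b + \log R$.
The description length in the lemma is $O(L)$.

For each $0 \leq \nu < d$, add a selector $(u^\nu_j)_{0 \leq j < I'/B'}$, a selector $(o^\nu_l)_{0 \leq l < B'}$, plain bits $(z^\nu_l)_{0 \leq l < B'}$, and a plain bit $x^\nu$.
Impose
\begin{gather*}
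  u^\nu_j = 1 \ \Rightarrow \ \sum_{l} 2^l z^\nu_l = \sum_{l} 2^l p_{jB' + l},
  \qquad
  o^\nu_l = 1 \ \Rightarrow \ x^\nu = z^\nu_l, \\
  \iota = \sum_{0 \leq \nu < d} (2I')^\nu \Bigl( x^\nu + 2 \sum_l l\, o^\nu_l + 2B' \sum_j j\, u^\nu_j \Bigr).
\end{gather*}
Given $\iota < R$, the last equation determines the new selectors and the bits $x^\nu$.
The first family of conditions then determines the bits $z^\nu_l$.
The second family holds exactly when all $d$ literals are true.
Thus $f = c_* - \#$.

The additions have size $O(I/B + B)$, and the whole system has width $O(B)$.
Apply Theorem~\ref{counting} with $\tau = 1$, and add $c_*$ to the Hamiltonian. \qed

\subsection{Proof of Corollary~\ref{seth}}
\label{proof_seth}
Suppose that such an algorithm exists, with $\delta < 1$, and fix $k \geq 3$.
The sparsification lemma \citep{IPZ} writes a $k$-CNF on $I$ variables, in time $2^{\delta I/2} I^{O(1)}$, as a disjunction of at most $2^{\delta I/2}$ $k$-CNFs with $O(I)$ clauses each.
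For each of them, the number of violated clauses is a constant plus a polynomial of degree at most $k$ with $M = O(I)$ and $b = O(\log I)$.

Apply Theorem~\ref{polynomial} with $B = \Theta(\log I)$ and $\eps = 1/8$.
The Hamiltonian has $I + O(I/\log I)$ qubits and precision $O(\log I)$.
An estimate of its least eigenvalue within $1/4$ determines the least number of violated clauses.
The total time is $2^{(1 - \delta/2)I + o(I)}$ for every $k$, contrary to SETH. \qed

\subsection{Proof of Theorem~\ref{network}}
\label{proof_network}
Give a vertex $j_0$ and a parent set with code $(j_1, \dots, j_m)$ the index $\sum_{\nu=0}^m 2^{\nu\mu} j_\nu$.
Let $c$ assign to this index the corresponding gain, and let $c$ vanish at all other integers below $R \equiv 2^{(m+1)\mu}$.
Apply Lemma~\ref{retrieval} with a constant multiple of $B$ that is at least $b + \log R$.
Since $R = O(n^{m+1})$, the description length in the lemma is $O(L)$.

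Add selectors $(u^\nu_j)_{0 \leq j < n}$ for $0 \leq \nu \leq m$, and plain $\mu$-bit integers $z^0, \dots, z^m$ and $e^1, \dots, e^m$.
Write $j_\nu$ for the affine function $\sum_j j\, u^\nu_j$.
Impose
\begin{align*}
  &\iota = \sum_{0 \leq \nu \leq m} 2^{\nu\mu} j_\nu, \\
  &u^\nu_j = 1 \ \Rightarrow \ z^\nu = r_j && (0 \leq \nu \leq m,\ 0 \leq j < n), \\
  &u^0_i = 1 \ \Rightarrow \ x_{i\nu} = j_\nu && (1 \leq \nu \leq m,\ 0 \leq i < n), \\
  &z^\nu + e^\nu + 1 = z^0 && (1 \leq \nu \leq m).
\end{align*}
Suppose that $\iota$ is the index of $(i, W)$.
The first two lines determine the selectors and the integers $z^\nu$.
The third line holds exactly when the slots of $i$ contain the code of $W$.
The fourth has one solution if $r_j < r_i$ for all $j \in W$, and none otherwise.
So the additions have one solution when the rank decoder gives $\Pi_i = W$, and none otherwise.
Consequently, $-\#$ is the value of $f$ at the decoded DAG.

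The additions have size $O(n)$, and the whole system has width $O(B)$.
Apply Theorem~\ref{counting} with $\tau = 1$.
The block of a DAG $\mathcal{G}$ is the direct sum of the blocks of the primary strings that decode to $\mathcal{G}$.
Each of these has least eigenvalue within $\eps$ of $f(\mathcal{G})$. \qed

\subsection{Proof of Theorem~\ref{capacity}}
\label{proof_capacity}
Let $D \equiv N + \binom{N}{2}$.
A Hamiltonian has $k \equiv D + 1 + N = O(N^2)$ real parameters.
With the decoder fixed, it is a $\frac13$-encoding of at most one integer-valued function.

\textbf{Part (i).}
Each parameter has at most $2^{2B+1} + 1$ possible values.

\textbf{Part (ii).}
We use Warren's bound in the following form \citep{Warren,Goldberg}.
Any $s$ real polynomials of degree at most $t$ in $k$ variables take at most $(8ets)^k$ sign patterns in $\{-, 0, +\}^s$.

Let $H_p$ be the principal submatrix of $H$ indexed by $g_1^{-1}(p)$.
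Its entries are linear in the parameters.
For an integer $j$ with $-F \leq j < F$, we have $f(p) > j$ exactly when $H_p - (j + \frac12)$ is positive definite.
This holds exactly when all its leading principal minors are positive.
Over all $p$ and $j$, there are $2F \cdot 2^N$ such minors, each of degree at most $2^N$.
Their signs determine $f$, so $|\mathcal{C}| \leq (16eF \cdot 4^N)^k$.

\textbf{Part (iii).}
Let $\mathcal{Q} \subseteq [0,1]^D$ be the convex hull of the points $(q_i q_j)_{i \leq j}$ for $\bm{q} \in \{0,1\}^N$.
These points are its vertices.
It has dimension $D$, because multilinear monomials are linearly independent.
Quadratic polynomials in $\bm{q}$ are the affine functions on $\mathcal{Q}$.

We first count the chains of faces $\Phi_0 \subset \dots \subset \Phi_D = \mathcal{Q}$ with $\dim \Phi_i = i$.
Triangulate $\mathcal{Q}$ using only its vertices.
Each $D$-simplex has volume at least $1/D!$, so there are at most $D!$ of them.
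The triangulation restricts to a triangulation of every face.
Given a chain, we can therefore choose, in order of increasing $i$, nested simplices of the triangulation such that the $i$-th has dimension $i$ and lies in $\Phi_i$.
Their affine hulls determine the chain.
A $D$-simplex contains $(D+1)!$ such nested sequences.
Hence there are at most $D!\,(D+1)!$ chains, and at most that many facets.

For each facet, choose $D$ affinely independent vertices on it.
The determinant formed by these vertices and a variable point, with a column of ones appended, is an affine function of that point.
With the right sign, it is nonnegative on $\mathcal{Q}$ and vanishes there exactly on the facet.
Its values at the vertices are integers of size at most $(D+1)!$.
For a face $\Phi \neq \mathcal{Q}$, including the empty face, let $h_\Phi$ be the sum of these functions over the facets that contain $\Phi$.
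Then $h_\Phi$ vanishes on $\mathcal{Q}$ exactly on $\Phi$.
Its values at the vertices are integers between $0$ and $K \equiv ((D+1)!)^3$.

Now let $g_2$ be a classical $\frac13$-encoding of $f$, and put $g \equiv g_2 + F + 1$.
Then $g > 0$ on $\mathcal{Q}$.
A nonzero, nonnegative affine function on $\mathcal{Q}$ vanishes exactly on some face $\Phi \neq \mathcal{Q}$.
Subtracting the largest multiple of $h_\Phi$ that preserves nonnegativity strictly enlarges this face.
Start from $g$ and repeat until nothing remains.
Extending the faces encountered to a full chain, with $\Phi_{-1} = \emptyset$, we obtain
\begin{align*}
  g = \sum_{-1 \leq i < D} \alpha_i h_{\Phi_i}, \qquad \alpha_i \geq 0.
\end{align*}

Put $F' \equiv 2F + 2$ and $\alpha_* \equiv 1/(20(D+1)K)$.
We round the coefficients in three stages and follow the values of $\min\{g, F'\}$ at the vertices.
\begin{itemize}
  \item Replace each $\alpha_i > F'$ by $F'$. The values do not change, because each $h_{\Phi_i}$ is a nonnegative integer at every vertex.
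  \item Replace each $\alpha_i < \alpha_*$ by $0$. The values change by at most $1/20$.
  \item Round each remaining $\alpha_i$ down to the form $\alpha_* (1 + 1/(20F'))^j$ with an integer $j \geq 0$. The values change by at most $1/20$.
\end{itemize}
Let $g'$ be the result.
For every $p$, the minimum of $g$ over $g_1^{-1}(p)$ is within $1/3$ of $f(p) + F + 1$, and so is below $F'$.
The minimum of $\min\{g', F'\}$ over $g_1^{-1}(p)$ is therefore within $1/3 + 1/10 < 1/2$ of $f(p) + F + 1$.
Thus $g'$ determines $f$.

Each rounded coefficient has $O(F' \log (F'/\alpha_*)) = (2NF)^{O(1)}$ possible values.
It follows that
\begin{align*}
  |\mathcal{C}| \leq D!\,(D+1)!\,(2NF)^{O(D)},
\end{align*}
which proves (iii). \qed

\subsection{Proof of Theorem~\ref{main}}
\label{proof_main}
\textbf{Upper bounds.}
For (a), apply Theorem~\ref{polynomial} with $\eps = 1/3$ and word length
\begin{align*}
  B_0 \equiv \min\bigl\{ B/C,\ \max\{L^{1/3},\, b + \log I\} \bigr\} \geq b + \log I.
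\end{align*}
For large enough $C$, the precision is at most $B$.
We have $B_0 \leq L^{1/3} + 2I$ and $\sqrt{L/B_0} \leq \sqrt{CL/B} + L^{1/3}$, which gives the stated bound.
Adding unused qubits makes their number, and hence the decoder, the same for all $f$.
Part (b) follows in the same way from Theorem~\ref{network}.

For (c), apply Lemma~\ref{retrieval} to $c = 1 - f$ with $R = M = 2^I$, $b = 1$, and $B = \max\{2^{I/3}, I + 1\}$.
Add the condition that $\iota$ equals the integer with binary digits $\bm{p}$.
Then $f = 1 - \#$, and Theorem~\ref{counting} uses $O(2^{I/3})$ qubits.

\textbf{Lower bounds.}
The decoder is surjective, so $N \geq \log |\mathcal{P}|$.
This gives $N \geq I$ in (a).
In (b) it gives $N = \Omega(n \log n)$, since $\mathcal{D}_n$ contains $n!$ directed paths.

Let $R_0 \equiv \binom{I}{d} = \Omega(I^d)$ in (a), and $R_0 \equiv n\binom{n-1}{m} = \Omega(n^{m+1})$ in (b).
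Different tables of coefficients or gains define different functions.
For gains, this is seen from DAGs with one nonempty parent set.
We may vary the positions of $M$ unit entries, or the values at $M$ fixed positions.
Hence
\begin{align*}
  \log |\mathcal{C}| \geq \max\{ M \log (R_0/M),\ Mb \} = \Omega(L).
\end{align*}
The values of $f$ are bounded by $F = M2^b$.
In (a), $\log F = O(b + \log I) = O(N)$, and likewise in (b).
Parts (i) and (ii) of Theorem~\ref{capacity} now give $N = \Omega(\sqrt{L/B})$ and $N = \Omega(L^{1/3})$.

For the classical bound we may assume $N \leq L$.
Then $\log (2NF)$ is $O(b + \log I)$ in (a) and $O(b + \log n)$ in (b), and part (iii) gives the claim.
In (c), we have $\log |\mathcal{C}| = 2^I$ and $F = 1$, so both lower bounds follow from parts (ii) and (iii). \qed

\end{document}
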